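# SHARP RESIDUAL SAMPLE COSTS FOR VERIFYING LOG-TRAINED AVERAGE-REWARD POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller trained on a log can look good on that log and still perform badly. We determine, up to logarithmic factors, how many new observations are needed to certify such a controller in a finite average-reward Markov decision process. The training procedure and the historical counts are arbitrary. Let $\varepsilon$ be the tolerance, $m$ the controller's margin, $H$ a bound on the spans of two dual witnesses, and $\lambda=\varepsilon H/m^2$. Once each of the $SA$ state–action pairs has $n\gtrsim H/m^2$ logged observations, the minimax cost is $S\lambda^2/n$, and it vanishes beyond $n\approx S\lambda$. Reused history thus divides the remaining cost. When $m$ is proportional to $\varepsilon$, a log just large enough for learning leaves only $\widetilde O(SH)$ new observations. Our verifier uses the log to test sparse truncations of a potential, then runs the controller from a few random states. The matching lower bound patches a bad controller until the log cannot expose it. Finally, verifying $Q$ successively retrained controllers, with all data public, costs $\widetilde\Theta\big(SAHm^{-2}(1+\varepsilon\min\{\sqrt{Q/A},S\})\big)$ observations in total.

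## 1 INTRODUCTION

A repair controller must handle many kinds of rare fault. If it is tuned on last year's records, it may handle exactly the faults that occurred last year. Those records are then weak evidence of its quality, but they may be most of the evidence available. How much new data does an auditor need?

Anonymous (2027) studies this workflow for average reward: learn a controller from a log, freeze it, and supplement the same log until the controller is certified. That paper allows reuse by estimating every transition row in $\ell_1$. Its finite-sample bound raises each row to $\widetilde O(SH^2/m^2)$ observations. The usual alternative evaluates the controller on new data alone. Either way, a log well below the uniform-convergence threshold does almost nothing to reduce the cost of evaluation.

We show that such a log is valuable, because a controller can fail in two ways. A failure confined to a few states has a short description, and the log exposes it however the controller was trained. A failure involving many states can be hidden from the log, but a run from a random state finds it. A larger log raises the boundary between these cases, so fewer runs are needed.

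**Contributions.** First, we give a certificate that combines a linear program on the training log with fresh on-policy runs. It is valid in every finite MDP. Second, we characterize the minimax residual cost for every vector of historical counts, and attain it without knowing the spans or the margin. Third, we find the minimax cost of repeated retraining and verification on public data.

## 2 PROBLEM AND DATA

Consider an MDP $M$ with $S\ge2$ states and $A\ge2$ actions. A *row* is a pair $i=(s,a)$, and there are $d=SA$ rows. An observation of row $i$ is a pair $(R,S')$, where $R\in[0,1]$ has mean $r_i$ and $S'\sim P_i$. A stationary policy $\pi$ has kernel $P^\pi$, reward vector $r^\pi$, gain $g^\pi(s)$, and loss
$$\Delta_\pi=\max_s\,[g^\star(s)-g^\pi(s)].$$

**Trainers and verifiers.** The log holds $n_i$ independent observations of each row $i$. A *trainer* is any randomized map from the observed data to a stationary policy, called the incumbent. A *verifier* receives the log and the incumbent, adaptively requests fresh observations of any rows, and accepts or declines. All guarantees hold for every pair of model and trainer. A trainer may therefore contain prior information, such as a controller that it fine-tunes.

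Fix $0<m\le\varepsilon\le1$, $H\ge1$, and $\delta\in(0,1)$. Call $(M,\pi)$ *good* if $M$ is communicating, $\Delta_\pi\le\varepsilon-m$, and there are witnesses $h^\star,v$ of span at most $H$ such that
$$r_i+P_ih^\star-h^\star(s)\le g^\star\quad\text{for all }i=(s,a),\qquad r^\pi+P^\pi v-v\ge\min_s g^\pi(s).\tag{1}$$
These are the hypotheses of Anonymous (2027, Theorem 3.3). The incumbent may be multichain. A verifier is

- *sound* if $\mathbb P(\text{it accepts and }\Delta_\pi>\varepsilon)\le\delta$;
- *complete* if $\mathbb P(\text{it declines and }(M,\pi)\text{ is good})\le\delta$.

Soundness is required for every MDP, with no span or mixing assumption. Let $F^\star$ be the least deterministic budget of fresh observations for a sound and complete verifier.

Table 1: Residual cost with $n$ logged observations per row. Here $\lambda=\varepsilon H/m^2$, and logarithms are suppressed.

| Size of the log | $F^\star$ (Theorem 4.1) |
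|---|---|
| $n\ll H/m^2$ | $SAH/m^2$ |
| $H/m^2\ll n\ll S\lambda$ | $S\lambda^2/n$ |
| $n\gg\max\{H/m^2,S\lambda\}$ | $0$ |

## 3 A CERTIFICATE THAT SURVIVES TRAINING

Start with a Markov kernel $P$ and a known cost $c:\mathcal S\to[0,G]$. Fix an integer $\lambda$ and a barrier $b\ge5G$. A *run* follows the chain for $\lambda$ steps and records $X_t=\sum_{u<t}(c(S_u)-\varepsilon)$. It *passes* if $\max_{t\le\lambda}X_t\le b$ and $X_\lambda\le-b$.

**Theorem 3.1 (Local potentials and global runs).** *Suppose a run from each state outside a set $B$ passes with probability at least $3/4$. Suppose also that some $f:\mathcal S\to[0,2G]$ satisfies*
$$c(s)+P_s(f\mathbf 1_B)\le\varepsilon+f(s)\qquad(s\in B).\tag{2}$$
*Then the long-run average cost is at most $\varepsilon$ from every state.*

*Proof idea.* Condition (2) bounds the excess cost accumulated before leaving $B$. A run started outside $B$ repays it in expectation. Appendix C gives the details. □

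The verifier never has to find $B$. Random runs show that $B$ is small, and the log establishes (2) for all small sets at once.

**The verifier.** Write $\Psi_\kappa(Z)=\kappa^{-1}\log\mathbb Ee^{\kappa Z}$, and write $\widehat\Psi_\kappa$ for its empirical version. Put $n_s=\min_a n_{sa}$ and define
$$K(\lambda)=\max\Big\{|J|:\ J\subseteq\mathcal S,\ \sum_{s\in J}\big(1+\lfloor n_s/\lambda\rfloor\big)\le S\Big\}.\tag{3}$$
The parameters are
$$\eta=\frac m{20},\quad G=5H,\quad \kappa=\frac\eta{8H},\quad\kappa'=\frac{\eta}{8G\varepsilon},\quad\iota=\log\frac{160\,dSH}{\eta^2\delta},\quad q=\lceil4\iota\rceil,$$
$$n_\star=\Big\lceil\frac{80H\iota}{\eta^2}\Big\rceil,\quad\lambda=\Big\lceil\frac{400\,\varepsilon H\iota}{\eta^2}\Big\rceil,\quad b=2\eta\lambda,\quad K=K(\lambda),\quad L=\max\Big\{1,\Big\lfloor\frac S{K+1}\Big\rfloor\Big\}.$$
Note that $b\ge5G$. Call a state *thin* if $n_s<L\lambda$.

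**Algorithm 1.** Decline if a program is infeasible or a run fails. Otherwise accept.

1. *Competitor bound.* Raise every row to at least $n_\star$ observations, and use its first $n_\star$. For $g\in\eta\mathbb Z\cap[0,2]$, let
$$\mathcal H_g=\{h\ge0:\ \widehat\Psi^{\,i}_\kappa(R+h(S'))\le g+h(s)\text{ for all }i=(s,a)\}.$$
Let $\hat g$ be the smallest grid value for which $\mathcal H_g$ meets $[0,2H]^S$. Let $\hat h$ be the least element of $\mathcal H_{\hat g}$. Set
$$U=\hat g+2\eta,\qquad c_i=U+2\eta+\hat h(s)+\widehat\Psi^{\,i}_\kappa(-R-\hat h(S')),\qquad c(s)=\sum_a\pi(a\mid s)c_{sa}.$$
2. *Local program.* For each state $s$ that is not thin, form $\widehat P^\pi_s$ from the first $L\lambda$ logged observations of each of its rows. Let $\widehat\Psi^{\,s}$ refer to this law. Find $f\in[0,2G]^S$ such that, for all these states,
$$c(s)+\max_{|B|\le L}\widehat\Psi^{\,s}_{\kappa'}(f\mathbf 1_B)\le\varepsilon-2\eta+f(s).\tag{4}$$
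3. *Fresh runs.* Run $\pi$ from each thin state $q$ times. Also run it from $4Kq$ independent uniformly random states.

Step 1 is linear in the variables $e^{\kappa h(s)}$. With $w=e^{\kappa'f}-1$, condition (4) becomes
$$1+\operatorname{top}_L\big((\widehat P^\pi_{sj}w_j)_j\big)\le e^{\kappa'(\varepsilon-2\eta-c(s))}(1+w_s).$$
Here $\operatorname{top}_L(y)=\min_{t\ge0}\{Lt+\sum_j[y_j-t]_+\}$ sums the $L$ largest entries of $y\ge0$. Step 2 is therefore a linear program of size $O(S^2)$.

**Theorem 3.2 (Verification with a reused log).** *Algorithm 1 is sound and complete. It uses at most*
$$\sum_i[n_\star-n_i]_++5q\lambda K(\lambda)$$
*fresh observations.*

*Proof idea.* The costs $c_i$ do not depend on $\pi$, so training cannot bias them. Their long-run average bounds the loss. They are nonnegative and of order at most $H$, and their average is below $\varepsilon$ for a good incumbent. The relevant variance is thus $\varepsilon H$, which explains $\lambda$. Step 2 needs concentration only for $L$-sparse functions, which takes $L\lambda$ observations per row. See Appendices B and C. □

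## 4 FROM HISTORICAL COUNTS TO THE RESIDUAL COST

For $x>0$, put $\lambda_x=x\varepsilon H/m^2$ and define the nondecreasing function
$$\Phi(x)=\sum_i\Big[\frac{xH}{m^2}-n_i\Big]_++\lambda_xK(\lambda_x).\tag{5}$$
Below, $c_0$ and $C_0$ are positive absolute constants.

**Theorem 4.1 (Minimax residual cost).** *For every vector of historical counts,*
$$F^\star\le C_0\iota\,\Phi(C_0\iota).$$
*If $S\ge2000$, $H\ge2$, $\varepsilon\le1/10$, $m\le\varepsilon/20$, and $\delta\le1/16$, then for every vector of historical counts,*
$$F^\star\ge\frac{c_0}{\log S}\,\Phi(c_0).$$
*The lower bound holds even for communicating models, known rewards, and deterministic incumbents.*

The first term of (5) pays for missing coverage. The second pays for training on the log. In effect, a trainer can spoil the evidence at any set of states whose counts total about $S\lambda$, and each spoiled state costs $\lambda$ fresh observations. For equal counts,
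$$K(\lambda)=\Big\lfloor\frac{S}{1+\lfloor n/\lambda\rfloor}\Big\rfloor,$$
which gives Table 1.

**When is the log enough?** No fresh data are needed if every row has $C_0\iota Hm^{-2}\max\{1,\varepsilon S\}$ observations. Some are needed if any row has fewer than $c_0Hm^{-2}\max\{1,\varepsilon S\}$. The price of unrestricted reuse is therefore the factor $1+\varepsilon S$.

**What does a log sized for learning leave to do?** Take $m$ proportional to $\varepsilon$ and $n=C_0\iota H/m^2$. Up to logarithms, this is the sample size needed to learn an $\varepsilon$-optimal policy. The residual cost is then $\widetilde O(SH)$, and this is tight once $\varepsilon S\gg\iota$. It has no polynomial dependence on $A$ or $1/\varepsilon$, and all the new data are on-policy. For the same log, the bound of Anonymous (2027, Theorem 3.3) is $\widetilde O(S^2AH^2/\varepsilon^2)$.

**Why the runs are necessary.** Consider a row with $n$ logged observations and about $n/\lambda$ successors. Start from a controller that makes the wrong choices at these successors. Correct some choices at random, according to the strength of the logged evidence against them. The resulting controller is usually still bad. Yet its joint law with the log is exactly that of a random controller, which is usually good. Separating the two takes $\Omega(\lambda)$ fresh observations, and the model has room for about $S\lambda/n$ such places. Appendix D gives the proof.

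That construction uses multichain incumbents. The inverse dependence on $n$ also holds when only quickly regenerating incumbents must be accepted.

**Proposition 4.2 (A hidden trap).** *Let every row have $n\ge1$ logged observations. Let $\varepsilon\le1/4$, $m\le\varepsilon/2$, $\delta\le1/16$, $k=\lceil\log_2(8SH/\varepsilon)\rceil$, and $H\ge2k+2$. Require completeness only for good pairs whose incumbent reaches one fixed state in at most $H$ expected steps from everywhere. A sound verifier still needs*
$$\frac H{4k}\left\lfloor\frac{S-1}{k(2\lceil4kn/H\rceil+1)}\right\rfloor$$
*fresh observations.*

For $H\le n\le c_0SH/k^2$, this is $\Omega(SH^2/(nk^3))$. It matches the middle row of Table 1 when $\varepsilon$ and $m$ are constants.

**Corollary 4.3 (Unknown spans and margin).** *There is a sound verifier that is given neither $H$ nor $m$ and has the following property. With probability at least $1-\delta$, for every $(H,m)$ for which $(M,\pi)$ is good, it accepts within $C_0\iota^5\Phi(C_0\iota)$ fresh observations.*

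## 5 REPEATED TRAINING AND VERIFICATION

Fresh observations stop being fresh once the next controller is trained on them. Suppose there is no initial log and there are $Q$ rounds. In each round, the trainer sees every earlier observation and decision, and submits a policy. The verifier then samples and decides.

Soundness now bounds by $\delta$ the probability of ever accepting a policy with loss above $\varepsilon$. Completeness bounds by $\delta$ the probability of ever declining a good one. Let $N^\star(Q)$ be the least total budget.

**Theorem 5.1 (Minimax cost of retraining).** *Put*
$$\Lambda=\frac{SAH}{m^2}\Big(1+\varepsilon\min\big\{\sqrt{Q/A},\,S\big\}\Big).$$
*Then $N^\star(Q)\le C_0(\iota+\log Q)^2\Lambda$. Under the lower-bound conditions of Theorem 4.1, together with $H\ge\log_2S$, we also have $N^\star(Q)\ge c_0\Lambda/\log S$.*

*Key argument.* A shared log with $L\lambda$ observations per row costs $SAL\lambda$. Each round then costs about $S\lambda/L$, and $L=\sqrt{Q/A}$ balances the two totals. For the lower bound, the trainer cycles through the rows and forces new runs at each until it has accumulated about $L\lambda$ observations. See Appendix E. □

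Thus, up to logarithms, $A/\varepsilon^2$ rounds of retraining and verification cost no more than one.

## 6 RELATED WORK AND IMPLICATIONS

The verification problem, the two witnesses in (1), and the accounting of residual counts come from Anonymous (2027). Wagenmaker & Pacchiano (2023, Section 5.1) also ask for the cost of verifying a policy with data that may have produced it. They give an upper bound for linear MDPs under an assumption on the policy. We know of no earlier matching bounds that trade reused observations against fresh ones for this problem.

The sharp average-reward results concern policies obtained by a specified planning method. Zurek & Chen (2025) learn and stop at the rate $\widetilde O(SAH/\varepsilon^2)$ without knowing the span. Zurek & Chen (2026) sharpen the logarithm for known span, for all policies very close to an empirical discounted optimum. Wang (2026) treats identification along one trajectory. In finite-horizon problems, Yin et al. (2021) and Yin & Wang (2021) study evaluation uniformly over policies. They show that model-based estimators pay a factor $S$ globally and avoid it near the empirical optimum. Theorem 4.1 places no restriction on how the incumbent was obtained, and describes the whole range between learning and uniform convergence.

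In adaptive data analysis, a $\sqrt Q$ cost is achieved by hiding the sample and perturbing the answers (Dwork et al., 2015; Bassily et al., 2016). Theorem 5.1 obtains a square root with all data public.

Several tools are borrowed. Appendix B adapts the leave-one-state-out argument of Agarwal et al. (2020). Exponential Bellman inequalities go back to Howard & Matheson (1972). The proof of Theorem 3.1 is a state-dependent drift argument (Meyn & Tweedie, 1994). Combining local checks with random starting points is familiar from graph property testing (Goldreich & Ron, 2002). The lower bounds use paired signs as in Paninski (2008), two-state gadgets as in Jaksch et al. (2010), and the change of measure of Kaufmann et al. (2016).

## 7 CONCLUSION

A training log remains reliable about small sets of states, however it was used. Random runs of the controller cover the larger sets. Together these tests attain the minimax residual cost for every history, and the minimax total cost under repeated retraining, up to logarithmic factors.

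## A EXPONENTIAL MEANS

In this appendix, $\kappa,\eta,G$ are arbitrary positive numbers. Both $\Psi_\kappa$ and $\widehat\Psi_\kappa$ are monotone and commute with adding a constant. We repeatedly use $e^y\le1+y+y^2$ for $|y|\le1$. In particular, if $Z$ ranges in an interval of length at most $1/\kappa$, then
$$\Psi_\kappa(Z)\le\mathbb EZ+\kappa\operatorname{Var}Z.\tag{6}$$

**Lemma A.1 (Empirical bounds).** *Let $Z$ range in an interval of length at most $1/(2\kappa)$, and let $\kappa\eta\le1$. Given $n$ independent copies of $Z$, with probability at least $1-2e^{-n\kappa\eta/10}$,*
$$\mathbb EZ-\eta\le\widehat\Psi_\kappa(Z)\le\Psi_{2\kappa}(Z)+\eta.\tag{7}$$

*Proof.* For the upper bound, put $Y=\kappa(Z-\Psi_{2\kappa}(Z))$ and $V=e^Y-1$. Then $|Y|\le1/2$ and $\mathbb E(1+V)^2=1$. Hence $\mathbb Ee^{V/2}\le1+\mathbb E(2V+V^2)/4=1$. Failure makes the sample mean of $V$ exceed $\kappa\eta$, which has probability at most $e^{-n\kappa\eta/2}$.

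For the lower bound, put $Y=\kappa(Z-\mathbb EZ)$ and $V=e^Y-1$. Since $|Y|\le1/2$, we have $V\ge Y+2Y^2/5$ and $V^2\le2Y^2$. Hence $\mathbb Ee^{-V/5}\le1-\mathbb EV/5+\mathbb EV^2/25\le1$. Failure puts the sample mean of $V$ below $e^{-\kappa\eta}-1\le-\kappa\eta/2$, which has probability at most $e^{-n\kappa\eta/10}$. □

Let $Z,Z'$ be functions of one observation whose difference ranges in an interval of length $\eta$. If $Z'$ satisfies (7), then monotonicity gives
$$\mathbb EZ-2\eta\le\widehat\Psi_\kappa(Z)\le\Psi_{2\kappa}(Z)+2\eta.\tag{8}$$

**Lemma A.2 (Exponential witnesses).** *Let $x=\kappa G\le1/8$, $\theta\ge0$, and $f:\mathcal S\to[0,G]$. Put $\alpha=\kappa(1+4x)$ and $\tilde f=\kappa^{-1}\log(1+\alpha f)$, so that $0\le\tilde f\le2G$. If a random pair $(X,S')$ has $X\in[0,G]$ and $\mathbb E[X+f(S')]\le\theta+f(s)$, then*
$$\Psi_\kappa(X+\tilde f(S'))\le(1+4\kappa G)\theta+\tilde f(s).$$

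*Proof.* Let $w=1+\alpha f$, which takes values in $[1,1+3x/2]$. We have $e^{\kappa X}-1\le(1+x)\kappa X$ and $(1+x)(1+3x/2)\le1+4x$. Therefore
$$\mathbb E[e^{\kappa X}w(S')]\le\mathbb Ew(S')+\alpha\mathbb EX\le w(s)+\alpha\theta\le w(s)e^{\alpha\theta}.$$
Take logarithms. □

## B FROM POLICY LOSS TO A KNOWN COST

We return to the parameters of Section 3.

**Lemma B.1.** *There is an event $\mathcal E_1$ of probability at least $1-\delta/4$ on which the following hold for all stationary $\pi$.*

*(a) If Step 1 is feasible, then $0\le c\le G$, and the long-run average of $c$ under $\pi$ from $s$ is at least $g^\star(s)-g^\pi(s)$.*

*(b) If $(M,\pi)$ is good, then Step 1 is feasible and some $\tilde f:\mathcal S\to[0,2G]$ satisfies*
$$c(s)+\Psi^{s}_{2\kappa'}(\tilde f)\le\varepsilon-5\eta+\tilde f(s)\qquad\text{for all }s,\tag{9}$$
*where $\Psi^s$ refers to the true law $P^\pi_s$.*

*Proof.* **Step 1: Define the event.** By monotonicity, the solutions of each constraint in $\mathcal H_g$ are closed under pointwise infima. They are also closed under adding a positive constant. In particular, a nonempty $\mathcal H_g$ has a least element.

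Take a grid value $g$, a state $s$, and $u\in\eta\mathbb Z\cap[0,2H]$. Let $h^{g,s,u}$ be the least $h\ge0$ that has $h(s)\ge u$ and satisfies the constraints of $\mathcal H_g$ at all states other than $s$. If it does not exist, or exceeds $2H$ somewhere, set it to zero. This vector is independent of the observations at $s$.

If $M$ is communicating and has an upper witness as in (1), fix one with values in $[0,H]$. Apply Lemma A.2 with parameter $2\kappa$, range $H$, and $X=R$. It gives $\tilde h:\mathcal S\to[0,2H]$ with
$$\Psi^i_{2\kappa}(R+\tilde h(S'))\le g^\star+\eta+\tilde h(s)\qquad\text{for all }i=(s,a).\tag{10}$$

Let $\mathcal E_1$ be the event that, at every row $(s,a)$, (7) holds for $R+\tilde h(S')$ and for all the variables $\pm(R+h^{g,s,u}(S'))$. Their ranges are at most $3H\le1/(2\kappa)$. There are at most $19dH/\eta^2$ of them, and $n_\star\kappa\eta/10\ge\iota$. Thus $\mathbb P(\mathcal E_1^c)\le38dH\eta^{-2}e^{-\iota}\le\delta/4$.

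**Step 2: Transfer the bounds to $\hat h$.** Fix $s$, and put $u=\eta\lfloor\hat h(s)/\eta\rfloor$ and $h'=h^{\hat g,s,u}$. Since $\hat h$ satisfies the conditions defining $h'$, we have $h'\le\hat h$.

The vector $\min\{\hat h,h'+\eta\}$ satisfies the constraints away from $s$. It is at most $\hat h$ and equals $\hat h$ at $s$, so it also satisfies the constraints at $s$. Minimality of $\hat h$ gives $\hat h\le h'+\eta$. Hence (8) holds at every row for $Z=\pm(R+\hat h(S'))$.

**Step 3: Prove (a).** Jensen's inequality gives $\widehat\Psi_\kappa(-Z)\ge-\widehat\Psi_\kappa(Z)$, so $c_i\ge0$. Also $c_i\le2+4\eta+2H\le G$.

Put $\gamma_i=U+\hat h(s)-r_i-P_i\hat h$. The lower bound in (8), used with each sign, gives $0\le\gamma_i\le c_i$. The potential terms telescope, so the long-run average of $\gamma$ under any policy $\sigma$ from $s$ is $U-g^\sigma(s)$. An optimal $\sigma$ gives $g^\star(s)\le U$. Taking $\sigma=\pi$ proves (a).

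**Step 4: Bound the cost of a good pair.** By (7) and (10), $\tilde h\in\mathcal H_g$ whenever $g\ge g^\star+2\eta$. So Step 1 of the algorithm is feasible, and $U\le g^\star+5\eta\le2$.

By (8), (6), and $\operatorname{Var}R\le1/4$,
$$c_i\le\gamma_i+4\eta+\kappa+4\kappa\operatorname{Var}_{P_i}\hat h.$$
Let $\psi=2H-\hat h$. Since $\gamma_i\ge0$, we have $\psi(s)-P_i\psi\le U\le2$. Also $0\le\psi(s)+P_i\psi\le4H$. Consequently
$$\operatorname{Var}_{P_i}\hat h=P_i\psi^2-\psi(s)^2+(\psi(s)-P_i\psi)(\psi(s)+P_i\psi)\le P_i\psi^2-\psi(s)^2+8H.$$
It follows that $c_i\le\gamma_i+9\eta+4\kappa(P_i\psi^2-\psi(s)^2)$.

**Step 5: Prove (b).** Put $f=\hat h-v-4\kappa\psi^2$. Its span is at most $3H+2\eta H\le G$, so we may shift it into $[0,G]$. Averaging the last inequality over $\pi$ and using (1) gives
$$c+P^\pi f-f\le U-\min_sg^\pi(s)+9\eta\le\Delta_\pi+14\eta\le\varepsilon-6\eta.$$
Apply Lemma A.2 with parameter $2\kappa'$ and $X=c(s)$. Its condition holds because $2\kappa'G=\eta/(4\varepsilon)\le1/8$. Since $(1+\eta/\varepsilon)(\varepsilon-6\eta)\le\varepsilon-5\eta$, we obtain (9). □

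## C THE INCUMBENT TEST

### C.1 Proof of Theorem 3.1

Divide an infinite trajectory into blocks. A block starting in $B$ lasts one step. Any other block ends when its own partial sum of $c-\varepsilon$ first exceeds $b$, or after $\lambda$ steps, whichever comes first. Let $Y$ be a block's total, and put $\varphi=f\mathbf 1_B$.

For a block starting in $B$, condition (2) says that $\mathbb E[Y+\varphi(\text{end})]\le\varphi(\text{start})$. For any other block, $Y\le b+G$ always, and $Y\le-b$ with probability at least $3/4$. Hence
$$\mathbb E[Y+\varphi(\text{end})]\le-\tfrac34b+\tfrac14(b+G)+2G\le0=\varphi(\text{start}).$$
So $X_t+\varphi(S_t)$, sampled at block ends, is a supermartingale.

Let $\sigma$ be the first block end at or after time $T$. It occurs within $T$ blocks, so optional stopping gives $\mathbb EX_\sigma\le2G$. Since $c\ge0$, we have $X_T\le X_\sigma+\varepsilon\lambda$. Therefore $\limsup_T\mathbb EX_T/T\le0$. □

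### C.2 Proof of Theorem 3.2

**Step 1: Count the observations.** There are at most $K$ thin states. This is trivial if $K=S$. Otherwise each thin state has weight at most $L$ in (3), so $K+1$ of them would have total weight at most $S$, contradicting the definition of $K$. Hence there are at most $5Kq$ runs, which gives the stated budget. Note also that $L=S$ if $K=0$, and $L\ge S/(4K)$ if $K\ge1$.

**Step 2: Control sparse functions.** At most $(11SH/\eta)^j$ functions from $\mathcal S$ to $\eta\mathbb Z\cap[0,2G]$ have at most $j$ nonzero entries. For each $j\ge1$, apply Lemma A.1 with parameter $\kappa'$ to each of them, using the first $j\lambda$ observations of every row whose log is that long. Since $\lambda\kappa'\eta/10\ge\iota$, the total failure probability is at most
$$2d\sum_{j\ge1}\big(11SH\eta^{-1}e^{-\iota}\big)^j\le\delta/4.$$
Call the success event $\mathcal E_2$.

Rounding down to the grid does not enlarge a support. Thus, on $\mathcal E_2$, (8) holds for every $L$-sparse $\varphi:\mathcal S\to[0,2G]$ at every row of a state that is not thin. By Jensen's inequality, both bounds pass to mixtures of rows. For all such $s$ and $\varphi$, and all $\pi$,
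$$P^\pi_s\varphi-2\eta\le\widehat\Psi^{\,s}_{\kappa'}(\varphi)\le\Psi^s_{2\kappa'}(\varphi)+2\eta.\tag{11}$$

Now condition on the incumbent and all data preceding the runs, and suppose $\mathcal E_1\cap\mathcal E_2$ holds. The runs are conditionally independent.

**Step 3: Prove soundness.** Suppose both programs are feasible and $\Delta_\pi>\varepsilon$. Let $B$ be the set of states from which a run passes with probability below $3/4$.

If $|B|\le L$ and $B$ has no thin state, then (4) and (11) imply (2). Theorem 3.1 and Lemma B.1(a) would then give $\Delta_\pi\le\varepsilon$. So one of two cases occurs.

- If $B$ contains a thin state, its $q$ runs all pass with probability at most $(3/4)^q\le e^{-\iota}$.
- If $|B|>L$, then $K\ge1$, and each uniformly started run fails with probability at least $L/(4S)\ge1/(16K)$. All $4Kq$ of them pass with probability at most $e^{-q/4}\le e^{-\iota}$.

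The total error is at most $\delta/2+e^{-\iota}\le\delta$.

**Step 4: Prove completeness.** Suppose $(M,\pi)$ is good, and take $\tilde f$ from Lemma B.1(b). Since $\tilde f\mathbf 1_B\le\tilde f$, inequalities (9) and (11) show that $\tilde f$ solves (4).

By (9), the process $\exp\{2\kappa'(X_t+5\eta t+\tilde f(S_t))\}$ is a supermartingale in each run. Ville's inequality gives
$$\mathbb P(\exists t:\ X_t+5\eta t>b)\le e^{-2\kappa'(b-2G)}\le e^{-\kappa'b}\le e^{-20\iota}.$$
Outside this event, $X_t\le b$ throughout and $X_\lambda\le b-5\eta\lambda\le-b$, so the run passes. There are at most $25\iota S$ runs. The total error is at most $\delta/2+25\iota Se^{-20\iota}\le\delta$. □

Since $\lambda K(\lambda)$ is nondecreasing, this also proves the upper bound in Theorem 4.1.

## D LOWER BOUNDS FOR ONE INCUMBENT

We use the chain rule for adaptive sampling. For a procedure with a bounded budget, the KL divergence between its transcripts under two models equals $\sum_i\mathbb E[N_i]\,\mathrm{KL}_i$. Here $N_i$ counts observations of row $i$, the expectation is under the first model, and $\mathrm{KL}_i$ is the divergence between the two row laws. In the constructions, actions that are not described copy action $0$.

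### D.1 The coverage term

Assume the lower-bound conditions of Theorem 4.1. Call $[H/(64m^2)-n_i]_+$ the *deficit* of row $i$.

Group the states into pairs, each with one high and one low state. If $S$ is odd, leave out the state of least total deficit. Treat it as an extra high state whose partner is any low state.

At each state, the incumbent takes an action of least deficit. This action pays $1/2-\varepsilon+m$ and moves to a uniform state of the same type. Every other action pays $1$ at a high state and $0$ at a low state. It moves to the partner with probability $1/(2H)$ and otherwise stays.

The model is communicating, with $g^\star=1/2$. The witnesses $h^\star=H\mathbf 1_{\rm high}$ and $v=0$ show that the pair is good.

Take a non-incumbent row $i$ at a paired state. Multiply its moving probability by $1+8m$ if the state is low, and divide by $1+8m$ if it is high. That pair now attains gain $(1+8m)/(2+8m)>1/2+m$, so $\Delta_\pi>\varepsilon$. The row's KL divergence is at most its $\chi^2$ divergence, which is at most $64m^2/H$.

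The acceptance probability must fall from at least $15/16$ to at most $1/16$. So the transcript divergence is at least $1$, and the expected number of fresh observations of $i$ is at least its deficit. These rows carry at least a third of the total deficit. Hence
$$F^\star\ge\frac13\sum_i\Big[\frac H{64m^2}-n_i\Big]_+.\tag{12}$$

### D.2 Clusters

Keep the same conditions. Let $\omega(t)=t/(1-t)$, and fix an integer $D\ge0$ with $D+1\le H$. Set
$$\beta=\frac{10m}\varepsilon,\qquad y=\frac{4\,\omega(\varepsilon-m)}{H(1+\beta/4)},\qquad p=\frac y{1-y(D+1)},\qquad\lambda_0=\frac{\varepsilon H}{10^5m^2},\qquad\ell_0=\lceil32\log(16S)\rceil.$$
Then $\beta\le1/2$ and $y(D+1)\le4/9$. It follows that $p\le8\varepsilon/H<1$ and $p\beta^2\lambda_0\le1/64$.

A *cluster* of width $\ell\ge\ell_0$ has $2^{D+1}+2\ell$ states:

- A complete binary tree of depth $D$. At an inner node, actions $0$ and $1$ lead to its two children. The $2^D$ bottom nodes are *hubs*.
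- *Outlets* $(u,+)$ and $(u,-)$ for $u=1,\dots,\ell$. Action $0$ leads to the root, and action $1$ leads to the penalty state.
- One *penalty state*. Action $0$ leads to the root with probability $2/H$ and otherwise stays. Action $1$ leads to a uniform state of the whole MDP.

Each row $i$ at a hub has its own sign vector $\theta_i\in\{\pm1\}^\ell$. It stays at the hub with probability $1-p$, and moves to $(u,\pm)$ with probability $p(1\pm\beta\theta_{iu})/(2\ell)$.

The MDP consists of disjoint clusters, and any leftover states lead to the first root. Rewards are $0$ at penalty states and $1$ elsewhere. The model is communicating, with $g^\star=1$ and upper witness $h^\star=0$.

In each cluster, a controller selects one hub row $i$ and a vector $z\in\{\pm1\}^\ell$. It routes to that hub and plays that row. It takes action $1$ at the outlets $(u,-z_u)$, and action $0$ at all remaining states. Put $\rho=\langle\theta_i,z\rangle/\ell$.

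A return cycle from the selected hub has, in expectation, $1+p(D+1)$ steps of reward one and $p(1-\beta\rho)H/4$ steps of reward zero. The cluster's gain $g$ therefore satisfies
$$\omega(1-g)=\frac{p(1-\beta\rho)H/4}{1+p(D+1)}=\omega(\varepsilon-m)\,\frac{1-\beta\rho}{1+\beta/4}.\tag{13}$$

**Lemma D.1.** *If some cluster has $\rho\le-1/2$, then $\Delta_\pi>\varepsilon$. If every cluster has $\rho\ge-1/4$, then $(M,\pi)$ is good.*

*Proof.* If $\rho\le-1/2$, the last fraction in (13) is at least $1+2m/\varepsilon$. This exceeds
$$\frac{\omega(\varepsilon)}{\omega(\varepsilon-m)}=1+\frac m{(1-\varepsilon)(\varepsilon-m)},$$
which proves the first claim.

In the second case, (13) shows that the least cluster gain $g$ is at least $1-\varepsilon+m$. In each cluster, define

- $v=t(1-g)$ at the node $t$ steps above the selected hub, for $0\le t\le D$;
- $v=v(\text{root})-gH/2$ at the penalty state;
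- $v=1-g+v(\text{successor})$ at each outlet.

The lower inequality in (1) holds with equality at these states, except possibly at the hub, where it follows from (13). All other states have reward one, so it holds there if we give them the minimum value of $v$. Finally, $\operatorname{span}(v)\le(D+1)\varepsilon+H/2\le H$. □

### D.3 Patching a bad controller

Define a *reference experiment* with one or more rounds. All signs $\theta_{iu}$ are independent and uniform. The selected rows follow a fixed schedule. In each round, the vectors $z$ are drawn uniformly and independently of everything else. Soundness and completeness hold for each fixed $\theta$, and hence on average over $\theta$.

**Lemma D.2.** *Fix a sound and complete verifier, a round, and a row $i$ selected in that round in a cluster of width $\ell$. Let $N$ count observations of $i$ before the round, including the log. Let $N'$ count those made during the round. In the reference experiment, $\mathbb EN\le\ell\lambda_0$ implies $\mathbb EN'\ge\lambda_0$.*

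*Proof.* **Step 1: The reference controller is accepted.** By Hoeffding's inequality, some cluster has $\rho<-1/4$ with probability at most $Se^{-\ell_0/32}\le1/16$. So the acceptance probability is at least $7/8$.

**Step 2: The past says little about $\theta_i$.** Let $\mathcal P$ consist of the earlier observations, the earlier controllers, and the verifier's random seed. The likelihood factorizes over the signs, so they are independent given $\mathcal P$. Put $\mu_u=\mathbb E[\theta_{iu}\mid\mathcal P]$. This is a function of the observed transitions from $i$ to $(u,\pm)$.

Each observation of $i$ lands in pair $u$ with probability $p/\ell$. In that case the current posterior mean $\mu$ becomes $(\mu\pm\beta)/(1\pm\beta\mu)$ with probability $(1\pm\beta\mu)/2$. This is a martingale step with variance
$$\frac{\beta^2(1-\mu^2)^2}{1-\beta^2\mu^2}\le\beta^2.$$
Summing over observations gives $\sum_u\mathbb E\mu_u^2\le p\beta^2\,\mathbb EN\le\ell/64$. By Cauchy–Schwarz, $\ell^{-1}\sum_u\mathbb E|\mu_u|\le1/8$.

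**Step 3: Construct the patched controller.** Change the trainer in this round and this cluster only. It starts from $z=-\theta_i$. It then flips each coordinate with $z_u\mu_u<0$, independently, with probability $|\mu_u|/(1+|\mu_u|)$. For each fixed $\theta$, this is a legitimate trainer.

Condition on $\mathcal P$. If $\mu_u=0$, then $z_u$ is uniform and is not flipped. Otherwise $z_u\mu_u<0$ initially has probability $(1+|\mu_u|)/2$. A flip therefore has probability $|\mu_u|/2$, and the final $z_u$ is uniform. The coordinates remain independent. Hence $(\mathcal P,\pi)$ has exactly the same law as in the reference experiment.

However, $1+\rho$ is twice the fraction of flipped coordinates, so $\mathbb E(1+\rho)\le1/8$. By Markov's inequality, $\rho\le-1/2$ with probability at least $3/4$. By Lemma D.1 and soundness, the acceptance probability is now at most $1/4+\delta\le3/8$.

**Step 4: Compare the two experiments.** Given $(\mathcal P,\pi)$, the signs of the other rows are independent of $\theta_i$ and have the same law in both experiments. We can thus couple the experiments so that they share $\mathcal P$, $\pi$, and all signs except $\theta_i$.

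Any two laws of row $i$ have divergence at most $p\beta\log\frac{1+\beta}{1-\beta}\le3p\beta^2$. Condition on the coupling, apply the chain rule, and average. The two decisions then have divergence at most $3p\beta^2\,\mathbb EN'$. Their acceptance probabilities differ by at least $1/2$, so Pinsker's inequality makes this divergence at least $1/2$. Therefore $\mathbb EN'\ge1/(6p\beta^2)\ge\lambda_0$. □

### D.4 Proof of the lower bound in Theorem 4.1

Let $J$ attain $K(\lambda_0/4)$ in (3). Then $\sum_{s\in J}n_s\le S\lambda_0/4$. Choose
$$K'=\min\{|J|,\ \lfloor S/(4\ell_0+8)\rfloor\}$$
of its states. Make each chosen state $s$ the hub of a cluster with $D=0$ and width $\ell_0+\lceil n_s/\lambda_0\rceil$. These clusters use at most $K'(2\ell_0+4)+S/2\le S$ states.

At each hub, select a least-sampled row. Lemma D.2 applies to all $K'$ selected rows in the same reference experiment, so $F^\star\ge K'\lambda_0$. Since $S\ge2000$, we have $S\ge4\ell_0+8$. Together with $|J|\le S$, this gives
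$$F^\star\ge\frac{\lambda_0K(\lambda_0/4)}{8\ell_0+16}.$$
Averaging this bound with (12) completes the proof. □

### D.5 Proof of Proposition 4.2

Put $p=2k/H$, $\ell=\lceil2np\rceil$, $\xi=\varepsilon/(2H)$, and $W=\lfloor(S-1)/(k(2\ell+1))\rfloor$. We may assume $W\ge1$.

**Step 1: Build the model.** A *home* state has reward one, and all other states have reward zero. There are $W$ ladders with $k$ levels each. A level has one hub, $2\ell$ outlets $(u,\pm)$, and its own uniform sign vector $\theta$. Leftover states lead home.

- At home, action $0$ enters the first hub of a uniform ladder with probability $\xi$, and otherwise stays. Action $1$ stays.
- At a hub, action $0$ moves to $(u,\theta_u)$ for a uniform $u$ with probability $p$, and otherwise stays. Action $1$ leads to a uniform state.
- At an outlet, action $0$ leads to the next hub, or home from the last level. Action $1$ leads to the ladder's first hub.

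The model is communicating, with $g^\star=1$ and $h^\star=0$.

The incumbent takes action $1$ exactly at the outlets $(u,-\theta_u)$. Its expected time $T(s)$ to reach home is at most $1+k(1/p+1)\le H$. Its loss is at most $\xi H=\varepsilon/2$, and $v=-g^\pi T$ is a lower witness. So it is accepted with probability at least $15/16$.

**Step 2: Hide a trap.** Fix a ladder $j$. At each of its levels, reverse the signs of the pairs that do not appear in the log of that hub's action $0$. Call the resulting signs $\theta'$.

Given the log, this map is an involution that preserves the likelihood. So $(\theta',\text{log})$ has the same law as $(\theta,\text{log})$. The incumbent is a function of $(\theta',\text{log})$, so it is the output of a legitimate trainer for the model $\theta'$.

In that model, the probability of advancing from a level equals the fraction of its pairs seen in the log. These fractions are independent, with means at most $np/\ell\le1/2$. With probability at least $3/4$, their product is at most $4\cdot2^{-k}$. The expected stay in ladder $j$ is then at least $2^k/4\ge S/\xi$. Each step at home enters this ladder with probability $\xi/W\ge\xi/S$, so the gain is at most $1/2$. The acceptance probability is therefore at most $1/4+\delta\le5/16$.

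**Step 3: Count the observations.** Couple the two experiments so that they share the log and the incumbent. They can be made to agree until a fresh observation of action $0$ leaves a hub of ladder $j$. If $N_j$ counts fresh observations at these hubs, this has probability at most $p\,\mathbb EN_j$. Hence $\mathbb EN_j\ge1/(2p)=H/(4k)$. Sum over the $W$ ladders. □

## E UNKNOWN PARAMETERS AND REPEATED ROUNDS

### E.1 Proof of Corollary 4.3

For $j,k\ge1$, consider Algorithm 1 with span bound $2^{j-1}$, margin $2^{1-k}\varepsilon$, and confidence parameter $\delta/(4j^2k^2)$. Its budget $F_{jk}$ is known in advance and tends to infinity as $j+k\to\infty$.

Run these verifiers in increasing order of $j^2k^2F_{jk}$, each with the original log and its own fresh data. Accept as soon as one accepts. The confidence parameters sum to less than $\delta$. A union bound gives soundness, and another gives completeness for all $(j,k)$ simultaneously.

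Suppose $(M,\pi)$ is good for $(H,m)$. Then it is good for a grid pair within factors of two of $(H,m)$, with indices $j,k=O(\iota)$. The total spent up to and including that verifier is at most
$$j^2k^2F_{jk}\sum_{j',k'\ge1}(j'k')^{-2}\le3j^2k^2F_{jk}.$$
Theorem 3.2 now gives the claim. □

### E.2 Proof of Theorem 5.1

**Upper bound.** Use the parameters of Section 3 with $\delta/Q$ in place of $\delta$. Put $L_0=\min\{S,\lceil\sqrt{Q/A}\rceil\}$. Collect $\max\{n_\star,L_0\lambda\}$ observations of each row once, and run Algorithm 1 against this fixed log in every round.

For fixed $M$, each submitted policy is a randomized function of this log, and the runs in its round are fresh. Theorem 3.2 and a union bound give soundness and completeness.

We have $K\le\lfloor S/(1+L_0)\rfloor$. If $L_0=S$, then $K=0$. Otherwise $Q\le AL_0^2$, so $QK\le dL_0$. The total budget is at most
$$dn_\star+(1+5q)\,dL_0\lambda\le C_0(\iota+\log Q)^2\Lambda.$$

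**Lower bound.** Put $t=\min\{\sqrt{Q/A},S\}$. Applying (12) to the first round gives $N^\star(Q)\ge SAH/(192m^2)$. This suffices when $t<8\ell_0$.

Otherwise choose $\ell=2^D\in(t/8,t/4]$. Then $\ell\ge\ell_0$ and $D+1\le\log_2S\le H$. Use $\lfloor S/(4\ell)\rfloor$ clusters of depth $D$ and width $\ell$. Together they have at least $SA/8$ hub rows.

In each cluster, let the schedule cycle through its $\ell A$ hub rows. Since $Q\ge A\ell^2$, each row is selected in at least $\ell$ rounds. Suppose some hub row had expected final count below $\ell\lambda_0$. Lemma D.2 would apply to each of its rounds and give an expected count of at least $\ell\lambda_0$, a contradiction. Hence
$$N^\star(Q)\ge\frac{SA\,\ell\lambda_0}8\ge\frac{SA\,t\lambda_0}{64}.$$
Combining the two lower bounds proves the theorem. □

## F LIMITATIONS AND RESEARCH DIRECTIONS

**The bounds are minimax and lose logarithms.** In Theorem 4.1, logarithms also enter the argument of $\Phi$. The thresholds in Table 1 are therefore located only up to logarithmic factors. The lower bounds assume $m\le\varepsilon/20$, and a single $H$ bounds both witness spans.

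**The trainer is unrestricted.** The hard trainers start from a controller that depends on the model. Verification can be cheaper when the training algorithm is known.

**Some cases remain open.** For quickly regenerating incumbents, Proposition 4.2 matches the upper bound only for constant $\varepsilon$ and $m$. The fresh runs need resets, and we do not bound the cost of reaching their starting states along one trajectory. The linear programs are stated in exact arithmetic, and the constants have not been optimized.
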